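\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\rs}{\mathrm{rs}}
\newcommand{\cen}{\mathrm{cen}}

\title{The Price of Isolation in\\ Multi-Library Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all libraries have the same number of files, giving each library its own server does not increase the worst-case rate of coded caching. We ask what separate servers lose on other demands, and what they must share to avoid the loss. We prove that servers which see only the requests to their own library cannot outperform memory-sharing, however the caches are coded. Servers which share the requests, but no files, can. If each of the $K$ caches holds at most $1/K$ of the smallest file, one placement lets them attain the optimal centralized rate on every demand in which all files are requested. This rate is given by a fractional covering number. At any cache size they obtain at least half of the optimal saving on these demands. For $L$ equal libraries of $N$ files and i.i.d.\ requests with a fixed popularity, we find the initial slope of the expected rate as $K$ and $L$ grow, except at one critical growth rate. A unit of cache saves at most $N$ units of rate with isolated servers. With shared requests it saves $K-\Theta(\sqrt K)$ once $(\ln L)/K$ stays above an explicit constant, even for uniform popularity. All converses hold for arbitrary codes.
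\end{abstract}

\section{Introduction}

A user's device typically stores content from several providers, each of which runs its own servers. Coded caching \cite{mn} turns such storage into a reduction of the peak traffic, but it relies on a server that sees all files and all requests. Sahraei and Gastpar \cite{sg} studied a network with several libraries, in which every user requests one file from each. They proved that if the libraries have equally many files, the worst-case rate is minimized by memory-sharing, that is, by serving each library with its own segment of the caches. They concluded that nothing is lost when a central server is replaced by isolated ones.

Their converse uses demands in which each user asks for the file with the same index in every library. Users who choose independently among many libraries rarely do this. We therefore ask: \emph{what do separate servers lose on the other demands, and what must they share to avoid the loss?} They could share the placement, so that the caches mix their libraries. They could share the requests as well. Finally, they could share the files, which amounts to a central server.

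Our first result is that sharing the placement alone is useless. For any numbers and sizes of files and any cache size, isolated servers cannot outperform memory-sharing. In particular, the conjecture of \cite{sg} that memory-sharing is optimal for unequal libraries is true for isolated servers.

Our second result is that sharing the requests recovers much or all of the loss on demands in which every file is requested. If each of the $K$ caches holds at most $1/K$ of the smallest file, a unit of cache saves exactly $\tau$ units of rate, where $\tau$ is the fractional number of users needed to cover all files. A central server cannot do better, even if it knows the demand during the placement. For larger caches, request-sharing servers obtain at least half of the saving of that server.

Our third result concerns $L$ equal libraries of $N$ files and i.i.d.\ requests with a fixed popularity. We determine the expected saving per unit of cache, for small caches, as $K$ and $L$ grow; only one critical growth rate is left out. The saving is at most $N$ for isolated servers. With shared requests it rises from $N$ to $K-\Theta(\sqrt K)$ as $L$ goes from sublogarithmic to exponential in $K$. In the last regime the $K$ caches are almost as useful as a single pooled cache. For skewed popularities and $L\gg\ln K$ there is also a gain at fixed cache sizes, where the ratio of the rates can come arbitrarily close to $N$.

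For one library, the tradeoff is known exactly in small cases \cite{tian} and in general within a factor of about two \cite{yma,wbw}. Order-optimality results exist for several popularity levels \cite{hkd} and for multiple random requests \cite{jtlc}. Approximations of the rate within a constant factor do not determine the saving due to a small cache. Two works are particularly close to ours. Chen, Fan and Letaief \cite{cfl} found the optimal worst-case rate for one library of at most $K$ files and caches of at most $1/K$ of a file. We use their placement in Theorem~\ref{thm:xor}, with a new delivery. Lim, Wang and Gastpar \cite{lwg} studied i.i.d.\ requests for every symbol, which corresponds to a central server with $L\to\infty$. They obtained a gap of $4$ for uniform requests and the exact rate for large caches. A gain over memory-sharing for skewed popularities can be read off from their scheme, but its messages mix the libraries. None of our messages mixes two files.

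Our second scheme adapts the interference alignment of Cadambe and Jafar \cite{cj}; see \cite{gj,krwy} for several antennas and for general message demands. Our first converse is a Shearer-type inequality \cite{mt}. The converse for isolated servers combines Wyner--Ziv coding \cite{wz} with a direct-sum argument in the spirit of information complexity \cite{brav}.

Section~\ref{sec:example} gives an example and Section~\ref{sec:formal} defines the problem. Section~\ref{sec:main} contains the general bounds, from which Section~\ref{sec:optimal} derives the optimality results.

\section{Motivating Example}
\label{sec:example}
Consider three users and three libraries $\{A,B\}$, $\{C,D\}$ and $\{E,G\}$. All files have size $1$ and each cache has size $\frac13$. Split every file into three parts and let user $k$ store
\[
A_k\oplus B_k\oplus C_k\oplus D_k\oplus E_k\oplus G_k .
\]
Suppose the users request $\{B,C,E\}$, $\{A,D,E\}$ and $\{A,C,G\}$. The first server sends its library except $B_1$, the second omits $D_2$, and the third omits $G_3$. Each user recovers the part she misses from her cache. The total length is $5$. This is optimal, because the three caches together hold only one file.

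Under memory-sharing, a library that receives memory $m$ in each cache needs a transmission of length at least $2-2m$, since two users together decode both of its files. The total is then at least $6-\frac23$. Unequal splits at different users do not help on average over the relabelings of the users, whereas the scheme above has length $5$ for every relabeling.

Each server transmits only uncoded parts of its own files, but it has to know the requests made to the others. If user $1$ were the only one to request both $B$ and $D$, the servers could not omit both $B_1$ and $D_1$. We will see that without this knowledge nothing beats memory-sharing.

\section{Statement of the Problem}
\label{sec:formal}
As in \cite{sg}, there are $K$ users and $L$ libraries. Library $\ell$, denoted by $W^{(\ell)}$, has $N_\ell$ files of $\alpha^{(\ell)}F$ bits each, where $\sum_\ell\alpha^{(\ell)}=1$. All bits are independent and uniform, and we ignore the rounding of lengths. We write $W_f$ and $\alpha_f$ for the content and normalized size of file $f$, and put
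\[
A=\sum_f\alpha_f,\qquad \alpha_{\min}=\min_f\alpha_f .
\]

In the placement phase, user $k$ stores an arbitrary function $Z_k$ of all libraries. Then a demand $d=(d^{(1)},\dots,d^{(L)})$ is revealed, where $d^{(\ell)}\in[N_\ell]^K$. Let $D_k$ be the set of the $L$ files requested by user $k$, and $T_f$ the set of users requesting $f$. Let $R_0(d)$ be the total size of the requested files. The demand is \emph{complete} if every file is requested.

In the delivery phase a message $X_d$ is broadcast, and user $k$ must recover the files in $D_k$ from $(Z_k,X_d,d)$. We distinguish three architectures.
\begin{itemize}
\item \emph{Central server:} $X_d$ is any function of the files and $d$.
\item \emph{Request-sharing servers:} $X_d=(X^{(1)},\dots,X^{(L)})$, where $X^{(\ell)}$ is a function of $W^{(\ell)}$ and $d$.
\item \emph{Isolated servers:} as before, but $X^{(\ell)}$ is a function of $W^{(\ell)}$ and $d^{(\ell)}$ only.
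\end{itemize}
The rates $R(\cdot)$ are \emph{achievable} with cache size $M$ if, for every $\epsilon>0$ and all large $F$, there is a code with caches of at most $(M+\epsilon)F$ bits such that, for every $d$, the message has at most $(R(d)+\epsilon)F$ bits and the error probability is at most $\epsilon$. For isolated servers $R(d)=\sum_\ell R_\ell(d^{(\ell)})$, where $R_\ell$ is the rate of server $\ell$.

Our bounds involve two linear programs. Let $\Delta_d(\eta,M)$ be the maximum of $\sum_f y_f$ subject to
\begin{equation}
0\le y_f\le\eta\alpha_f\ \ \forall f,\qquad \sum_{f\in D_k}y_f\le M\ \ \forall k .
\label{eq:delta}
\end{equation}
A \emph{packing} assigns weights $x_f\ge0$ to the requested files so that $\sum_{f\in D_k}x_f\le1$ for all $k$. A \emph{cover} assigns weights $w_k\ge0$ to the users so that $\sum_{k\in T_f}w_k\ge1$ for all requested $f$. By duality, the largest total weight of a packing equals the smallest total weight of a cover. We denote this fractional covering number by $\tau(d)$. Clearly $\tau(d)\le K$.

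\section{General Results: Achievability and Converse Bounds}
\label{sec:main}

\subsection{Achievability}
Memory-sharing divides each cache before the demand is known. Both of our schemes postpone this division to the delivery phase. The first one extends the example.

\begin{theorem}
\label{thm:xor}
If $M\le\alpha_{\min}/K$, request-sharing servers achieve
\[
R(d)=\begin{cases}A-\tau(d)M&\text{if $d$ is complete},\\ R_0(d)&\text{otherwise.}\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
Reserve $K$ disjoint slices of $MF$ bits in every file. User $k$ stores the XOR of the $k$th slices of all files. If $d$ is not complete, the requested files are sent in full.

Otherwise fix an optimal packing $x$. For each user $k$, assign to the files $f\in D_k$ disjoint sets of $x_fMF$ positions of her cache. This is possible because $x$ is a packing. For $k\in T_f$, let $u_{f,k}$ consist of the bits of the $k$th slice of $f$ at the positions assigned to $f$. The server of $f$ sends all bits of $f$ outside these $|T_f|$ pieces. It also fixes $k_0\in T_f$ and sends $u_{f,k}\oplus u_{f,k_0}$ for all $k\in T_f\setminus\{k_0\}$. This takes $(\alpha_f-x_fM)F$ bits, which gives the stated rate.

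At a position that user $k$ has assigned to $f$, the $k$th slices of all other files have been sent uncoded. She therefore obtains $u_{f,k}$ from her cache, and the other pieces of $f$ from the XORs.
\end{IEEEproof}

Disjoint slices force the caches to be small. To remove this restriction, we view the omitted parts of the files as the inputs of an interference channel whose outputs are the caches. The parts that a user does not want will be aligned into a fraction $\eta$ of her cache.

\begin{theorem}
\label{thm:align}
For every $M>0$ and every choice of numbers $\eta_d\in(0,1)$, request-sharing servers achieve
\[
R(d)=A-\Delta_d\big(\eta_d,(1-\eta_d)M\big).
\]
\end{theorem}
\begin{IEEEproof}
We measure lengths in symbols of $\mathbb F_q$, where $q$ is a power of $2$, and take $F=hn$. Put $r_f=\lfloor h\alpha_f\rfloor$ and $m=\lceil hM\rceil$. Split file $f$ into vectors $W_{f,i}\in\mathbb F_q^n$, $i\in[r_f]$, and a remainder which is always sent uncoded. User $k$ stores
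\[
Z_{k,j}=\sum_{f,i}H_{k,j,f,i}W_{f,i},\qquad j\in[m],
\]
where the $H_{k,j,f,i}$ are diagonal matrices with independent uniform diagonal entries.

\emph{Delivery.} Fix $d$, write $\eta=\eta_d$, and let $y$ attain $\Delta_d(\eta,(1-\eta)M)$. Put $s_f=\lfloor hy_f/\eta\rfloor$. Then $s_f\le r_f$ and
\begin{equation}
\eta\sum_{f\in D_k}s_f\le(1-\eta)m\quad\forall k .
\label{eq:count}
\end{equation}
Let $G_1,\dots,G_\Gamma$ be the matrices $H_{k,j,f,i}$ with $k\notin T_f$, together with one more independent random diagonal matrix, so that $\Gamma\ge1$. With $\mathbf 1$ the all-one vector, define
\[
V_e=\operatorname{span}\{G_1^{a_1}\cdots G_\Gamma^{a_\Gamma}\mathbf 1:\ 0\le a_1,\dots,a_\Gamma<e\}.
\]
Take the largest $e$ with $(e+1)^\Gamma\le\eta n$, and set $V=V_e$ and $V'=V_{e+1}$. Then $G_tV\subseteq V'$ for all $t$.

Every maximal minor of the generator matrix of $V$ or $V'$ is a nonzero polynomial in the random entries, since the terms of its expansion are distinct monomials. By the Schwartz--Zippel lemma, with probability tending to one as $q\to\infty$, the spaces $V$ and $V'$ are MDS codes of dimensions $e^\Gamma$ and $(e+1)^\Gamma$. Both dimensions are $\eta n-o(n)$.

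The server of $f$ sends the coset $W_{f,i}+V$ for $i\le s_f$, and the rest of $f$ uncoded. It thus omits $s_f\dim V$ symbols.

\emph{Decoding.} After subtracting known vectors and coset representatives, user $k$ is left with unknowns $v_{f,i}\in V$, $i\le s_f$. Those with $f\notin D_k$ contribute only vectors of $V'$ to $Z_{k,j}$. Let $I=\{(f,i):f\in D_k,\ i\le s_f\}$. She can decode if the map
\[
\Lambda:(v_\iota)_{\iota\in I}\mapsto\Big(\sum_{\iota\in I}H_{k,j,\iota}v_\iota\bmod V'\Big)_{j\in[m]}
\]
is injective on $V^I$. The matrices in $\Lambda$ are independent of $V$ and $V'$. We exhibit one choice of them for which $\Lambda$ is injective.

By \eqref{eq:count}, $|I|\dim V\le m(n-\dim V')$. Hence there is a bipartite multigraph between $I$ and $[m]$ in which each $\iota$ has degree $\dim V$ and each $j$ has degree at most $n-\dim V'$. By K\H{o}nig's theorem its edges can be properly colored with $n$ colors. Let the $c$th diagonal entry of $H_{k,j,\iota}$ be $1$ if an edge of color $c$ joins $\iota$ and $j$, and $0$ otherwise.

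Suppose $\Lambda(v)=0$. The $j$th sum lies in $V'$ and has weight at most $n-\dim V'$, so it is zero by the MDS property. Its entry at the color $c$ of an edge $\iota j$ is the $c$th entry of $v_\iota$. Thus each $v_\iota\in V$ vanishes at $\dim V$ coordinates, and so $v_\iota=0$.

Some maximal minor of $\Lambda$ is therefore a nonzero polynomial of degree at most $mn$, and $\Lambda$ is injective with probability tending to one as $q\to\infty$. There are finitely many pairs $(d,k)$, so for large $q$ one placement works for all of them. Letting $n\to\infty$ and then $h\to\infty$, the cache size tends to $M$ and $s_f\dim V/F$ tends to $y_f$.
\end{IEEEproof}

\subsection{Converse}
The first bound holds for a central server, and hence for all three architectures.

\begin{theorem}
\label{thm:conv}
If $R(\cdot)$ is achievable with cache size $M$, then for every $d$,
\[
R(d)\ge A-\Delta_d(1,M)\ge R_0(d)-\tau(d)M .
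\]
\end{theorem}
\begin{IEEEproof}
Order the files and put $y_f=H(W_f|X_d,W_{<f})/F$. Then $0\le y_f\le\alpha_f$ and $\sum_fy_f=A-H(X_d)/F$. Dropping the files outside $D_k$ from the conditioning and using Fano's inequality,
\begin{equation}
\sum_{f\in D_k}y_f\le \tfrac1F H(W_{D_k}|X_d)\le M+o(1),
\label{eq:load}
\end{equation}
where $o(1)$ vanishes as $\epsilon\to0$ and $F\to\infty$. The first inequality follows by continuity of $\Delta_d$. For the second, note that in \eqref{eq:delta} the requested files contribute at most $\tau(d)M$ and the others at most $A-R_0(d)$.
\end{IEEEproof}

If $d$ were known during the placement, the rate $A-\Delta_d(1,M)$ would be attained by storing the first $y_fF$ bits of $f$ at all users in $T_f$, for an optimal $y$.

The second converse is a reduction. It turns any code for isolated servers into $L$ single-library codes, without changing the encoders of the servers.

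\begin{theorem}
\label{thm:split}
Suppose isolated servers achieve the rates $R_1(\cdot),\dots,R_L(\cdot)$ with cache size $M$. Then there are numbers $M_{k,\ell}\ge0$, with $\sum_\ell M_{k,\ell}\le M$ for all $k$, such that each library $\ell$ alone can be served at the rates $R_\ell(\cdot)$ when user $k$ has a cache of size $M_{k,\ell}$.
\end{theorem}
\begin{IEEEproof}
Fix a code with parameters $\epsilon$ and $F$, and a user $k$. Define
\[
J_\ell(d)=I(Z_k;W^{(\ell)}|X_d).
\]
The libraries remain independent given $X_d$. Hence for every $d$,
\begin{equation}
\sum_\ell J_\ell(d)\le H(Z_k|X_d)\le(M+\epsilon)F .
\label{eq:sum}
\end{equation}
Consider the zero-sum game with payoff $J_\ell(d)$ in which the maximizer chooses $d^{(\ell)}$ and the minimizer chooses the other components of $d$. Let $v_{k,\ell}$ be its value. Draw $d^{(1)},\dots,d^{(L)}$ independently, each from an optimal strategy of the maximizer in the corresponding game. Then $\E J_\ell(d)\ge v_{k,\ell}$ for all $\ell$, and \eqref{eq:sum} gives
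\begin{equation}
\sum_\ell v_{k,\ell}\le(M+\epsilon)F .
\label{eq:values}
\end{equation}

Now fix $\ell$, and write $W=W^{(\ell)}$, $v=v_{k,\ell}$, and $Y_a$ for the message of server $\ell$ when $d^{(\ell)}=a$. Draw requests $Q$ to the other libraries from an optimal strategy of the minimizer, independently of the files. Let $U$ consist of $Q$, the messages of the other servers for $Q$, and $Z_k$. Since the servers are isolated, $U$ does not depend on $a$. Its first two components are independent of $W$. Thus for every $a$,
\begin{equation}
I(U;W|Y_a)=\E J_\ell(a,Q)\le v .
\label{eq:aux}
\end{equation}
By Fano's inequality, the file that user $k$ requests in $a$ has entropy at most $1+\epsilon F$ given $(U,Y_a)$.

We build a code for $n$ independent copies of library $\ell$. The server applies its encoder to each copy. For $\delta>0$, draw $2^{n(I(U;W)+\delta)}$ codewords i.i.d.\ from the law of $U$, and distribute them at random among $2^{n(v+2\delta)}$ bins. User $k$ stores the bin of a codeword that is jointly typical with $W^n$. Since $Y_a$ is a function of $W$, \eqref{eq:aux} gives
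\[
I(U;W)+\delta-(v+2\delta)<I(U;Y_a)\quad\forall a .
\]
Under this condition the Wyner--Ziv decoder recovers the codeword from its bin and $Y_a^n$ with probability tending to one \cite[Sec.~11.3]{egk}. At most $2^{n(1+\epsilon F+\delta)}$ values of the requested file are jointly typical with the codeword and $Y_a^n$. The user identifies the right one, with probability tending to one, if she also stores a random hash of $n(1+\epsilon F+2\delta)$ bits of each of the $N_\ell$ files.

We do this separately for each user. There are finitely many pairs $(k,a)$, so some choice of the codebooks, bins and hashes has vanishing error for all of them. The normalized cache size of user $k$ is
\[
\big(v_{k,\ell}+2\delta+N_\ell(1+\epsilon F+2\delta)\big)/F .
\]
Finally, let $\epsilon\to0$ and $F\to\infty$ along a sequence on which every $v_{k,\ell}/F$ converges. By \eqref{eq:values}, the limits $M_{k,\ell}$ have the required properties.
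\end{IEEEproof}

\section{Optimality Results}
\label{sec:optimal}

\subsection{Isolated Servers}
Let $R^*_\ell(M)$ be the optimal worst-case rate for $K$ users and one library of $N_\ell$ files of size $1$.

\begin{theorem}
\label{thm:iso}
For all $K$, $M$, $N_\ell$ and $\alpha^{(\ell)}$, the optimal worst-case rate of isolated servers is
\[
\min_{M_\ell\ge0,\ \sum_\ell M_\ell=M}\ \sum_{\ell=1}^L\alpha^{(\ell)}R^*_\ell\Big(\frac{M_\ell}{\alpha^{(\ell)}}\Big).
\]
If the request vectors of the users are i.i.d., the same formula holds with expected rates in place of worst-case rates.
\end{theorem}
\begin{IEEEproof}
Memory-sharing attains this rate. Conversely, both the maximum and the expectation of $\sum_\ell R_\ell(d^{(\ell)})$ split into a sum over $\ell$. Apply Theorem~\ref{thm:split}, and time-share each single-library code over the $K!$ relabelings of the users. Every user then needs memory $M_\ell=\frac1K\sum_kM_{k,\ell}$ for library $\ell$, and $\sum_\ell M_\ell\le M$. Neither the worst-case nor the expected rate increases.
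\end{IEEEproof}

\subsection{Request-Sharing Servers with Complete Demands}
On a complete demand, the caches save $A-R(d)$.

\begin{theorem}
\label{thm:exact}
If $M\le\alpha_{\min}/K$, request-sharing servers achieve
\[
R(d)=A-\tau(d)M
\]
on all complete demands simultaneously, and no central server achieves a smaller rate on any of them. For arbitrary $M>0$, they save on all complete demands simultaneously at least a fraction $1/(1+\theta)\ge\frac12$ of what any central server saves, where $\theta=\min\{1,M/\alpha_{\min}\}$.
\end{theorem}
\begin{IEEEproof}
The first claim combines Theorems~\ref{thm:xor} and~\ref{thm:conv}. For the second, let $y$ attain $\Delta_d(1,M)$. Every file is requested, so $y_f\le\min\{\alpha_f,M\}\le\theta\alpha_f$. Hence $y/(1+\theta)$ is feasible for $\Delta_d(\eta,(1-\eta)M)$ with $\eta=\theta/(1+\theta)$. Now apply Theorems~\ref{thm:align} and~\ref{thm:conv}.
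\end{IEEEproof}

Suppose $N_\ell=N$ for all $\ell$ and $d$ is complete. Adding the covering constraints of one library shows that $\tau(d)\ge N$. Equality holds exactly when some probability distribution on the users makes the request to every library uniform. This is the case for the complete demands in the concatenation argument of \cite{sg}, which is why that argument sees no gain.

\subsection{Equal Libraries with Independent Requests}
From now on $N_\ell=N\ge2$ and $\alpha^{(\ell)}=1/L$. The $KL$ requests are i.i.d.\ with a fixed distribution $P=(p_1,\dots,p_N)$, where $p_1\ge\dots\ge p_N=p>0$. Let $\bar R_\iso$, $\bar R_\rs$ and $\bar R_\cen$ be the optimal expected rates of the three architectures. For each of them define
\[
\sigma=\sup_{M>0}\frac{\E R_0(d)-\bar R(M)}{M}.
\]
This is the largest saving per unit of cache. By convexity, $-\sigma$ is the slope of $\bar R$ at $M=0$. We write $\KL$ for relative entropy in nats, and put
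\[
\kappa(\gamma)=\max_{Q:\,\KL(Q\|P)\le\gamma}\ \min_nQ_n,\qquad c^*=\ln\frac1{1-p}.
\]
The function $\kappa$ is concave and rises from $\kappa(0)=p$ to $1/N$.

\begin{theorem}
\label{thm:slope}
For all $K$ and $L$ we have $\sigma_\iso\le N$. Let $K,L\to\infty$. Then $\sigma_\iso\to N$, and the following holds for both $\sigma=\sigma_\rs$ and $\sigma=\sigma_\cen$.
\begin{enumerate}
\item[(a)] If $(\ln K)/L\to\gamma\in(0,\infty]$, then $\sigma\to1/\kappa(\gamma)$.
\item[(b)] If $(\ln K)/L\to0$ and $(\ln L)/K\to c<c^*$, then $\sigma\to1/\beta$, where $\beta\in(0,p]$ solves the binary divergence equation $\KL(\beta\|p)=c$.
\item[(c)] If $\liminf(\ln L)/K>c^*$, then $\sigma=K-\Theta(\sqrt K)$, with constants depending on $P$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorems~\ref{thm:xor} and~\ref{thm:conv} give
\begin{equation}
\E\big[\tau(d)\mathbf 1\{d\text{ complete}\}\big]\le\sigma_\rs\le\sigma_\cen\le\E\tau(d).
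\label{eq:sandwich}
\end{equation}
By Theorem~\ref{thm:iso} and convexity, $\bar R_\iso$ does not depend on $L$. For $L=1$ the architectures coincide and $\tau(d)$ is the number of requested files. This proves the claims on $\sigma_\iso$.

Since $\tau\le K$, for (a) and (b) it suffices to show that $d$ is complete and $\tau$ is bounded from above with probability $1-o(1/K)$, and that $\tau$ is bounded from below with probability $1-o(1)$. Throughout, $\delta>0$ is arbitrarily small.

\emph{Part (a).} The type of a user is the empirical distribution of her $L$ requests. Choose $Q$ with $\KL(Q\|P)<\gamma$ and $\min_nQ_n\ge\kappa(\gamma)-\delta$, and types $Q^L\to Q$. A user has type $Q^L$ with probability $\pi\ge(L+1)^{-N}e^{-L\KL(Q^L\|P)}$, so $K\pi\ge K^{\Omega(1)}$. The number of such users is binomial with mean $K\pi$. The number of them who request file $n$ of a given library is binomial with mean $K\pi Q^L_n$. As $L=O(\ln K)$, the Chernoff bound puts all these numbers within factors $1\pm\delta$ of their means with probability $1-o(1/K)$. Then $d$ is complete, and a cover with equal weights on these users gives
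\[
\tau\le\frac{1+\delta}{(1-\delta)\min_nQ_n^L}.
\]

For $\gamma=\infty$ the lower bound is $\tau\ge N$. For $\gamma<\infty$, the type $Q^{(k)}$ of every user satisfies $\KL(Q^{(k)}\|P)\le\gamma+\delta$, except with probability at most $K(L+1)^Ne^{-L(\gamma+\delta)}\to0$. Let $w$ be an optimal cover of a complete demand. Averaging its constraints over the libraries gives $\sum_kw_kQ^{(k)}_n\ge1$ for all $n$. Thus the mixture $\sum_kw_kQ^{(k)}/\tau$ has all entries at least $1/\tau$. By convexity its divergence from $P$ is at most $\gamma+\delta$. Hence $\tau\ge1/\kappa(\gamma+\delta)$.

\emph{Part (b).} A given file has fewer than $(\beta-\delta)K$ requesters with probability at most $e^{-K\KL(\beta-\delta\|p)}$. Since $\KL(\beta-\delta\|p)>c$, with probability $1-e^{-\Omega(K)}$ there is no such file. Then $d$ is complete, and equal weights on all users give $\tau\le1/(\beta-\delta)$.

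For the lower bound, call the $N$th file of each library rare. If $c=0$, then $\beta=p$. By Hoeffding's inequality, each user requests at most $(p+\delta)L$ of the $L$ rare files, except with probability at most $Ke^{-2\delta^2L}\to0$. A packing with equal weights on these files gives $\tau\ge1/(p+\delta)$.

If $c>0$, take $\beta+\delta<p$ and $j=\lceil(\beta+\delta)K\rceil$. The number of rare files with exactly $j$ requesters is binomial with mean
\[
m\ge \frac{L}{K+1}\,e^{-K\KL(j/K\|p)}=e^{\Omega(K)} .
\]
The number of them requested by a given user is binomial with mean $mj/K$. By the Chernoff bound, equal weights on these files give $\tau\ge(1-o(1))K/j$ with probability tending to one.

\emph{Part (c), achievability.} Call a file private if it has exactly one requester. The number of private files of a user is binomial with mean
\[
\mu=L\sum_np_n(1-p_n)^{K-1}\ge e^{\Omega(K)} .
\]
With probability $1-o(1/K)$, every user has at least $s=\lfloor\mu/2\rfloor$ of them. The number $u$ of unrequested files satisfies $\E u=L\sum_n(1-p_n)^K\le\mu/p$, and $A=R_0(d)+u/L$.

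Apply Theorem~\ref{thm:align} with $\eta=K^{-1/2}$ and $(1-\eta)M=s\eta/L$. Put $y_f=\eta/L$ on $s$ private files of each user when this is possible, and $y=0$ otherwise. We obtain
\[
\sigma_\rs\ge(1-\eta)\Big(K-o(1)-\frac{\E u}{s\eta}\Big)=K-O(\sqrt K).
\]

\emph{Part (c), converse.} This part holds for every $L$ and every $K>N$. We divide entropies by $F$ and omit the vanishing terms from Fano's inequality. Let $C$ be the set of files with at least two requesters, $S_k$ the set of private files of user $k$, and $S=\bigcup_kS_k$. In the proof of Theorem~\ref{thm:conv}, order the files with $C$ first and $S$ next. Write $y(\cdot)$ for sums of the $y_f$. Adding \eqref{eq:load} over $k$ gives $2y(C)+y(S)\le KM$. Put $b=H(W_S)-H(X_d|W_C)$, and note that $b\le y(S)$. Then
\begin{equation}
R_0(d)-H(X_d)=y(C)+b\le\tfrac12(KM+b).
\label{eq:half}
\end{equation}
It remains to prove $\E b\le(K-\Omega(\sqrt K))M$.

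Let $C_k=C\cup S_1\cup\dots\cup S_{k-1}$. Revealing the caches one at a time, as in \cite{yma,wbw}, we have
\begin{multline*}
H(X_d|Z_{[k-1]},W_{C_k})\ge H(W_{S_k}|Z_{[k]},W_{C_k})\\
+H(X_d|Z_{[k]},W_{C_{k+1}}).
\end{multline*}
Hence $b\le\sum_kI(W_{S_k};Z_{[k]}|W_{C_k})$. The same holds for every ordering of the users, and the law of $(S_k,C_k)$ does not depend on the ordering. Let $J$ be a uniform $k$-subset of the users, independent of $d$, and put
\[
g_k=\tfrac1k\E H(Z_J|W_{C_k}),\qquad g_k'=\tfrac1k\E H(Z_J|W_{C_{k+1}}).
\]
Here the entropies are computed for fixed sets and then averaged. Averaging over the orderings gives $\E b\le\sum_kk(g_k-g_k')$. Moreover $g_1\le M$, and $g_{k+1}\le g_k'\le g_k$ by Han's inequality. We claim that
\begin{equation}
g_k-g_k'\le\frac{g_k}{K-k+1+p}.
\label{eq:decay}
\end{equation}

To see this, condition on $C_k$ and fix $f\notin C_k$. The events $T_f=\{j\}$, $j\ge k$, are equally likely. On the event $T_f=\{k\}$, the library of $f$ contains a file of $C$, because $K>N$. Redirect the request of user $k$ from $f$ to the first such file. This map is injective, preserves $C_k$, makes $T_f$ empty, and multiplies the probability of the demand by at least $p$. Therefore $\PP(f\in S_k|C_k)\le1/(K-k+1+p)$. By independence of the files,
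\[
I(W_{S_k};Z_J|W_{C_k})\le\sum_{f\in S_k}I(W_f;Z_J|W_{C_k},W_{<f}).
\]
The same sum over all $f\notin C_k$ equals $H(Z_J|W_{C_k})$. Taking expectations proves \eqref{eq:decay}.

Since $\prod_{i=1}^r\big(1-\frac1{i+p}\big)=\frac p{r+p}$, induction on $r$ using \eqref{eq:decay} and $g_{k+1}\le g'_k$ gives
\[
\sum_{k>K-r}(g_k-g_k')\le\frac r{r+p}\,g,\qquad g=g_{K-r+1}.
\]
The differences with $k\le K-r$ add up to at most $M-g$. Consequently
\[
\E b\le M\max\Big\{K-r,\ \frac{Kr}{r+p}\Big\}.
\]
Taking $r=\lceil\sqrt K\rceil$ and using \eqref{eq:half} completes the proof.
\end{IEEEproof}

The cache sizes at which these slopes are attained may shrink with $K$ and $L$. For skewed popularities, there is also a gain at a fixed cache size.

\begin{theorem}
\label{thm:fixed}
Fix $M>0$, and let $P_j$ be the total probability of the $j$ least popular files. If $K\to\infty$ and $L/\ln K\to\infty$, then for every $j\in[N]$,
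\begin{align*}
\bar R_\rs(M)&\le N-\frac{jM}{M+P_j}+o(1),\\
\bar R_\iso(M)&\ge N-NM-o(1).
\end{align*}
\end{theorem}
\begin{IEEEproof}
By Hoeffding's inequality, with probability tending to one no user requests one of these $j$ files in more than $(P_j+\delta)L$ libraries. In that case use Theorem~\ref{thm:align} with $\eta=M/(M+P_j+\delta)$ and $y_f=\eta/L$ on these $jL$ files. In every case the rate is at most $N$. Letting $\delta\to0$ gives the first bound. The second follows from $\sigma_\iso\le N$ and $\E R_0(d)\to N$.
\end{IEEEproof}

For example, take $N=10$, $p_1=0.99$ and $M=0.1$. In the limit, isolated servers need a rate of at least $9$, while request-sharing servers need less than $1.82$. With $j=N-1$ and $1-p_1\ll M\ll1$, the ratio of the two bounds approaches $N$.

\section{Conclusion}
We compared three ways of serving several libraries through common caches. Isolated servers can do exactly what memory-sharing does. Servers that share only the requests match a central server on complete demands with small caches, and obtain at least half of its saving on these demands at any cache size. Under independent requests the loss from isolation is unbounded, even though for equal libraries there is none in the worst case.

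We have not determined the exact rate for larger caches, nor the slope at the critical growth rate $(\ln L)/K\to c^*$. We have proved the memory-sharing conjecture of \cite{sg} for isolated servers only. Finally, the alignment scheme needs very long files, and it would be useful to know how much of its gain is available at practical lengths.

\end{document}
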